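# Horizon-Free Matching and Relocation of Ride-Hailing Services: The Worst-Case Value of Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling-horizon dispatcher plans $p$ intervals ahead, executes one, and plans again. This study asks how much such a dispatcher can guarantee, and whether poor long-range forecasts can damage it, in the stylized ride-hailing network of Gao et al. (2023). We prove that this network always has a *horizon-free* plan, which maximizes the cumulative number of trips at every future time simultaneously. One minimum cost flow computation finds it. Replanning with arbitrary optimal plans can idle the fleet indefinitely. Replanning with horizon-free plans completes a fraction $1-1/q$ of the clairvoyant optimum whenever the first $q$ intervals of the window are predicted correctly, without knowing $q$ and whatever the other forecasts say. For arbitrary forecasts we give an explicit regret formula. On $n$ zones, no policy improves it by more than a factor $1-1/n$ and an additive constant. With exact forecasts, the optimal competitive ratio is exactly $1-(n-1)/(np)$.

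## 1. Introduction

When a ride-hailing platform chooses which passengers to carry and where to send its empty vehicles, it also chooses where its supply will be later. Platforms therefore plan against demand forecasts. These cover a limited time, and their accuracy falls with the lead time.

The model-based modular approach (MMA) of Gao et al. (2023) handles this with a rolling horizon. Its strategic-layer model (SLM) optimizes matching and relocation over the next $p$ intervals. It requires *full matching*: no vehicle stays empty while a passenger waits in its zone. Gao et al. prove that this requirement costs nothing in a stylized network where every movement takes one interval. They also suggest that errors in distant forecasts have little effect, because only the first interval of each plan is executed.

Their theorem concerns a single planning window. We ask what happens in the same network when the window rolls. How much is lost by seeing only $p$ intervals? Must the platform know which forecasts to trust? Two difficulties stand in the way. An optimal plan may defer its trips to intervals that are never executed. A plan may also give up a real trip for a predicted one that later disappears.

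A structural property of the network resolves both difficulties. Our contributions are the following.

1. We prove that a single plan is optimal for all horizons at once. It satisfies full matching automatically, so this strengthens the theorem of Gao et al. It is computed by deleting the binary variables from SLM and giving earlier trips larger weights.

2. We bound the regret of the resulting policy in terms of the forecast revisions at each lead time. A lower bound shows that this one untuned policy is nearly minimax optimal for every profile of forecast quality. The guarantee also covers unannounced log-ins and log-offs, at a cost of at most two trips each.

3. We determine the optimal competitive ratio under exact forecasts for every number of zones and every window length. We then show how relocation costs and longer trips change the answer.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat the single window and the rolling horizon, and Section 6 concludes. All proofs are in the appendix.

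## 2. Literature Review

Rolling-horizon control is widely used in fleet management (Miao et al., 2016; Iglesias et al., 2018). Worst-case analysis appears in online car-sharing, where Luo et al. (2018) and Liang et al. (2022) obtained tight ratios for accepting bookings between two locations. Their decisions are committed when bookings arrive, whereas ours can be revised as the window moves.

The closest earlier work is that of Jayram et al. (2001) on server farms, where moving a server between sites costs one idle interval. With equal rewards, this is our model restricted to trips that stay within a zone. Their results hold for a broader class of task systems with exact look-ahead. In our notation, their randomized policy loses a fraction $1/p$ of the optimum, which is best possible in general. Their deterministic policies lose about $4/p$, or order $(\log p)/p$ for discounted replanning. In the ride-hailing network we attain $1/p$ deterministically with whole vehicles, allow incorrect forecasts, and find the exact dependence on the number of zones.

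We borrow two ideas from this literature: averaging over the offsets of planning blocks, and lower bounds in which one of several identical options turns out to be best. Lin et al. (2012) used the first to remedy the poor worst-case behavior of receding-horizon control with switching costs.

For imperfect predictions, Chen et al. (2016) tune a commitment length to the noise, and Wang et al. (2022) choose planning windows from known uncertainty bounds. Lin et al. (2022) bound the regret of receding-horizon control when optimal decisions have decaying sensitivity to distant data. That hypothesis fails here, since one distant request can determine the best current destination. We measure forecast quality through successive revisions, in the manner of Heath and Jackson (1994), but make no probabilistic assumption.

Simultaneous optimality has classical precedents in the paging rule of Belady (1966) and the earliest arrival flows of Gale (1959). Jarvis and Ratliff (1982) related such flows to time-weighted objectives. Gale's theorem counts each unit once, when it reaches a sink. Our vehicles earn repeatedly, and an early trip can prevent a later one, so a separate argument is needed. To our knowledge, the property has not been established for fleet matching and relocation.

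## 3. Methodological Framework

There is a set $\mathcal R$ of $n\ge2$ zones, a fleet of size $N$, and intervals $1,\dots,T$. In interval $t$, there are $D^t_{ij}\ge0$ requests from $i$ to $j$. As in the stylized case of Gao et al., every movement takes one interval, unmatched passengers leave, and the objective is the number of completed trips. We write $\|\cdot\|$ for the sum of the absolute values of all entries.

The state $x^t$ lists the vehicles in each zone, and $x^1$ is given. A *plan* specifies matched flows $M^t$ and empty flows $E^t$ satisfying

$$
0\le M^t\le D^t,\quad E^t\ge0,\quad x^t_i=\sum_j\big(M^t_{ij}+E^t_{ij}\big),\quad x^{t+1}_j=\sum_i\big(M^t_{ij}+E^t_{ij}\big). \tag{1}
$$

Here $E^t_{ii}$ counts vehicles that wait. Flows may be fractional, as in SLM. The plan completes $m_t=\|M^t\|$ trips in interval $t$. It is *fully matching* if

$$
\sum_jM^t_{ij}=\min\Big(x^t_i,\ \sum_jD^t_{ij}\Big)\qquad\text{for all } i,t. \tag{2}
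$$

In interval $t$, an online policy sees nonnegative forecasts $D^{v|t}$ for $t\le v\le t+p-1$. Current demand is known, so $D^{t|t}=D^t$. Demand and forecasts beyond $T$ are zero. The total *revision at lead time* $k$ is

$$
\delta_k=\sum_t r(t,t+k),\qquad r(t,v)=\big\|D^{v|t+1}-D^{v|t}\big\|,\qquad 1\le k<p.
$$

Let ALG be the number of trips the policy completes, and let OPT be the maximum over all plans for the true demand. The *regret* is $\mathrm{OPT}-\mathrm{ALG}$. The *competitive ratio* is the largest $c$ such that $\mathbb E[\mathrm{ALG}]\ge c\,\mathrm{OPT}$ on every instance. All policies we construct satisfy (2). Except in Proposition 7, neither the benchmark nor our impossibility results require it.

Proposition 3 also allows the fleet to change. Before each interval $t\ge2$, an amount $S_t^+$ of vehicles logs in and then an amount $S_t^-$ logs off. The state $x^t$ is recorded after these changes. The policy has no warning and no control over the zones involved. The benchmark faces the same amounts but may choose the zones. Put $S_t=S_t^++S_t^-$ and $S=\sum_tS_t$. Elsewhere $S=0$.

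## 4. The Strategic Layer

### 4.1. Horizon-Free Plans

A plan is *horizon-free* if, for every $s\le T$, it maximizes $m_1+\dots+m_s$ among all plans with the same initial state.

**Proposition 1.** *For every initial state and every demand sequence in the stylized network, a horizon-free plan exists. Every such plan is fully matching.*

The platform thus never has to trade the short run against the long run. Distant demand still matters, but only for choosing among plans that are already optimal for all shorter horizons.

### 4.2. Solution Approach

In interval $t$, solve the following problem from the current state, using the current forecasts and assuming no further fleet changes:

$$
\textbf{HF-SLM}\qquad\max\ \sum_{v=t}^{t+p-1}(t+p-v)\,m_v\qquad\text{s.t. (1)}.
$$

The objective is the sum of the $p$ cumulative trip counts. By Proposition 1 these can be maximized together, so the optimal solutions are exactly the horizon-free plans for the window. HF-SLM is a minimum cost flow problem with $O(np)$ nodes and $O(n^2p)$ arcs. It has an integer optimal solution when the data are integer.

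The *horizon-free policy* executes the first interval of any optimal solution and then rolls forward.

### 4.3. A Toy Network

The weights cannot be omitted. Take two zones, one vehicle in zone 2, and one request from zone 1 to zone 2 in every interval. With $p=9$, the value used by Gao et al., the vehicle can complete four trips in the window whether it leaves now or waits one interval. If it waits, it faces the same problem again.

**Proposition 2.** *Let $p\ge3$. A rolling-horizon policy that executes an arbitrary optimal solution of the unweighted problem, with constraint (2), can have competitive ratio zero. This happens with one vehicle, stationary demand and exact forecasts.*

## 5. Theoretical Performance Evaluation of the Rolling Horizon

### 5.1. Impact of Inaccurate Prediction

For $W\ge0$ and a revision profile $\delta$, define

$$
\Psi(W,\delta)=\min_{q\in\{1,\dots,p\}}\left\{\frac Wq+\sum_{k=1}^{q-1}\Big(1-\frac kq\Big)\delta_k\right\}. \tag{3}
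$$

**Proposition 3.** *For arbitrary demand, forecasts and fleet changes, the horizon-free policy satisfies*

$$
\mathrm{OPT}-\mathrm{ALG}\le\Psi(\mathrm{OPT},\delta)+2S.
$$

The parameter $q$ appears only in the analysis. For a constant fleet, three consequences follow.

- If the first $q$ intervals of every window are predicted exactly, then $\mathrm{ALG}\ge(1-1/q)\mathrm{OPT}$, however wrong the remaining forecasts are.
- Extending the window never weakens the guarantee.
- If $\delta_k\le\varepsilon\,\mathrm{OPT}$ for all $k$ and $p\ge\sqrt{2/\varepsilon}$, the regret is at most $\sqrt{2\varepsilon}\,\mathrm{OPT}$. To see this, take $q=\lceil\sqrt{2/\varepsilon}\rceil$.

Raising $q$ to $q+1$ changes the expression in (3) by $\big(\sum_{k\le q}k\delta_k-W\big)/(q(q+1))$. Longer windows therefore improve the bound until the revisions, weighted by lead time, add up to the optimal number of trips. Knowing the forecast quality in advance would help very little.

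**Proposition 4.** *Fix $n$, $p$, $N$ and nonnegative budgets $W,\Delta_1,\dots,\Delta_{p-1}$. For every online policy, even a randomized one that knows the budgets, there is an instance with $\mathrm{OPT}\le W$ and $\delta_k\le\Delta_k$ for all $k$ on which*

$$
\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge\Big(1-\frac1n\Big)\big(\Psi(W,\Delta)-pN\big).
$$

*For deterministic policies with $N<n$ whole vehicles, the factor $1-1/n$ can be removed.*

The term $pN$ comes from rounding and does not grow with the operating period.

### 5.2. Exact Prediction

With exact forecasts, the remaining factor $1-1/n$ can be gained by hedging against the first interval beyond the window.

**Proposition 5.** *For all $n\ge2$ and $p\ge1$, the best competitive ratio under exact forecasts is*

$$
1-\frac{n-1}{np}.
$$

*It is attained by a deterministic policy with fractional flows. It is also attained by a randomized policy that uses whole vehicles on integer data. Both are fully matching and run in polynomial time.*

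For nine intervals and 19 zones, the horizon-free policy guarantees $8/9\approx0.889$, and the best possible guarantee is $17/19\approx0.895$.

### 5.3. Beyond the Stylized Case

Suppose first that each empty move between different zones costs $\alpha\in(0,1)$, and that performance is measured by trips minus relocation cost. The horizon-free policy remains asymptotically optimal as $n$ and $p$ grow.

**Proposition 6.** *With exact forecasts and $p\ge2$, the horizon-free policy can be implemented with competitive ratio at least $(1-\alpha)(1-1/p)$. No policy has a ratio above $1-\alpha+\alpha/n$, whatever the value of $p$.*

Longer trips have a stronger effect. Let relocation be free again, and let travel from $i$ to $j$ take a positive integer number $\tau_{ij}$ of intervals, with $\tau_{ii}=1$. Trips are counted at departure, as in SLM.

**Proposition 7.** *Horizon-free plans exist for all initial states and demands if and only if every $\tau_{ij}$ equals one. Moreover, suppose $n\ge3$ and $\tau_{ij}=L$ for all $i\ne j$. Then, for every $p$ and even with exact forecasts, no fully matching policy has a ratio above $1/n+(1-1/n)/L$ against the fully matching optimum.*

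## 6. Conclusion

In the stylized network, one plan is optimal for all horizons. Selecting it turns a rolling-horizon rule with no positive worst-case guarantee into one that is nearly minimax optimal for every profile of forecast quality. This gives a precise form to the suggestion of Gao et al. that distant errors do little harm, and shows that its validity depends on which optimal plan is executed.

The analysis assumes that current demand is known. It does not cover passengers who wait several intervals, or the imbalance penalty of SLM. We have not shown that the coefficient 2 for fleet changes is tight, and the exact ratio with relocation costs remains open.

## Appendix A. Proof

We repeatedly use one fact. After matching, the unmatched vehicles can be placed so as to reach any state of the correct total size that dominates the vector of passenger drop-offs.

### A.1. Proof of Proposition 1

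Let $z^t_i=\sum_jE^t_{ij}$ count unmatched vehicles, and let $e^{t+1}_j=\sum_iE^t_{ij}$ count empty arrivals. Set $M^0=0$ and $e^1=x^1$. Every plan satisfies

$$
\sum_hM^{t-1}_{hi}+e^t_i-\sum_jM^t_{ij}-z^t_i=0,\qquad \|z^t\|=\|e^{t+1}\|. \tag{4}
$$

Conversely, nonnegative $M,z,e$ satisfying (4) and $M\le D$ define a plan, with $m_t=N-\|z^t\|$.

By compactness, some plan $P$ maximizes $(m_1,\dots,m_T)$ lexicographically. We show that $P$ is horizon-free. Form a directed graph on the pairs $(i,t)$ with $1\le t\le T+1$, and call $t$ the *layer*. The arcs are determined by $P$:

- (a) $(i,t)\to(j,t+1)$ if $M^t_{ij}<D^t_{ij}$;
- (b) $(j,t+1)\to(i,t)$ if $M^t_{ij}>0$;
- (c) $(i,t)\to(j,t)$ for every $j\ne i$, if $t\ge2$ and $e^t_i>0$.

**Lemma 1.** *If $z^t_i>0$, there is no path from $(i,t)$ to layer $t+1$.*

*Proof.* Otherwise take a shortest such path. All its vertices except the last lie in layers at most $t$. Decrease $z^t_i$ by a small $\varepsilon>0$. Along the path, increase the corresponding entry of $M$ by $\varepsilon$ on each arc (a), and decrease it by $\varepsilon$ on each arc (b). On each arc (c), transfer $\varepsilon$ empty arrivals from the tail to the head.

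The change in $z^t_i$ adds $\varepsilon$ to the first expression in (4) at $(i,t)$. Each arc subtracts $\varepsilon$ at its tail and adds $\varepsilon$ at its head. Balance is therefore preserved in all layers up to $t$. The totals $\|z^v\|$ and $\|e^{v+1}\|$ are unchanged for $v<t$, and all bounds hold for small $\varepsilon$.

Let the fleet idle after interval $t$. The new plan has the same $m_1,\dots,m_{t-1}$ and a larger $m_t$, a contradiction. $\square$

Fix $s\le T$. For $t\le s+1$, let $U_t$ be the set of zones $i$ such that $(i,t)$ has a path to layer $s+1$. In particular $U_{s+1}=\mathcal R$. Let $u$ be the largest $t\le s$ with $U_t=\emptyset$, or $u=1$ if there is none.

Every trip in interval $t$ either starts in $U_t$, or ends outside $U_{t+1}$, or goes from outside $U_t$ into $U_{t+1}$. Writing $x(U)=\sum_{i\in U}x_i$, every plan therefore satisfies

$$
m_t\le x^t(U_t)+\big[N-x^{t+1}(U_{t+1})\big]+\sum_{i\notin U_t,\ j\in U_{t+1}}D^t_{ij}. \tag{5}
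$$

For $u\le t\le s$, the plan $P$ satisfies (5) with equality, for four reasons.

- No vehicle in $U_t$ is unmatched. This follows from Lemma 1, because a path from layer $t$ to layer $s+1$ meets layer $t+1$.
- No vehicle arrives empty outside $U_{t+1}$. The set $U_{t+1}$ is nonempty, so an arc (c) would put the arrival zone in it.
- No trip both starts in $U_t$ and ends outside $U_{t+1}$, by the arcs (b).
- Every request from outside $U_t$ into $U_{t+1}$ is served, by the arcs (a).

Summing (5) gives

$$
\sum_{t=u}^sm_t\le x^u(U_u)+(s-u)N+\sum_{t=u}^s\ \sum_{i\notin U_t,\ j\in U_{t+1}}D^t_{ij}.
$$

The right side is the same for all plans, since either $U_u=\emptyset$ or $u=1$. Thus $P$ maximizes the trips in $[u,s]$. By strong induction on $s$, it also maximizes the trips in $[1,u-1]$, and hence those in $[1,s]$.

Finally, a plan that violates (2) in interval $t$ can serve more passengers in that interval without changing earlier ones. It is therefore not horizon-free. $\square$

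### A.2. Proof of Proposition 2

Let $d\ge2$ divide $p-1$. Take zones $1,\dots,d$, with one request from $i$ to $i+1$ for every $i<d$ in every interval. The vehicle starts in zone $d$.

Any route has at most $d-1$ trips in $d$ consecutive intervals. A fractional plan is a mixture of routes and obeys the same bound. No trip is possible in the first interval, so a window contains at most $(p-1)(d-1)/d$ trips.

A fully matching plan attains this bound by waiting for one interval and then repeating a cycle of length $d$: relocate to zone 1 and serve $d-1$ trips. Executing its first interval leaves the state unchanged. The policy may choose this plan whenever the window lies within $[1,T]$. Then $\mathrm{ALG}\le p-1$, while $\mathrm{OPT}\ge(d-1)\lfloor T/d\rfloor$. Let $T\to\infty$. $\square$

### A.3. Proof of Proposition 3

For a fixed block of intervals, let $G(x;D)$ be the maximum number of trips from state $x$ under demand $D$, with no fleet changes. Part (ii) below is Lemma 1 of Gao et al. (2023).

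**Lemma 2.**

*(i) $G(x;D)-G(x;D')\le\|(D-D')^+\|$.*

*(ii) For fixed demand and $\|x\|=\|y\|$, we have $G(x)-G(y)\le\|(x-y)^+\|$.*

*(iii) Fix the demand. If $\|x\|=\|x'\|$, $y\ge x$, $y'\ge x'$ and $\|y-x\|=\|y'-x'\|=\varepsilon$, then*

$$
\big|\,[G(y')-G(x')]-[G(y)-G(x)]\,\big|\le2\varepsilon.
$$

*Proof.* For (i), take an optimal plan for $D$ and turn the trips exceeding $D'$ into empty moves.

For (ii), take an optimal plan for $x$. In its first interval, cancel at most $(x_i-y_i)^+$ trips from each zone $i$, so that the remaining trips can be served from $y$. Use the unmatched vehicles to reach the same second state, and copy the plan afterwards.

For (iii), view plans as flows in the time-expanded network, with the last layer merged into one sink. Let $P$ be optimal for $x$ and $P'$ optimal for $y'$. Reverse the arcs on which $P'-P$ is negative. The resulting nonnegative flow decomposes into cycles and paths from nodes with net outflow to nodes with net inflow (Ahuja et al., 1993, Chapter 3).

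The paths ending at the sink have total weight $\varepsilon$. Let $\gamma$ be their sum, regarded as a signed flow on the original arcs. Let $w\ge0$ record their starting zones, so that $\|w\|=\varepsilon$. On every arc, both $P+\gamma$ and $P'-\gamma$ lie between $P$ and $P'$. They are thus plans for $x+w$ and $y'-w$, with the same combined number of trips as $P$ and $P'$. By (ii),

$$
G(x)+G(y')\le G(x+w)+G(y'-w)\le G(y)+\varepsilon+G(x')+\varepsilon.
$$

The opposite inequality follows by symmetry. $\square$

From now on, $x^t$ and $m_t$ refer to the policy, and $m_t^*$ to an optimal benchmark plan. Fix a block $[a,b]\subseteq[1,T]$ of at most $p$ intervals. For $u\in[a,b]$, the *data at $u$* consist of the true demand and fleet changes through $u$, followed by the forecasts $D^{v|u}$ and no further fleet changes. Under these data, define:

- $H_u$, the maximum number of trips in $[a,b]$ starting from $x^a$, with free choice of the zones of subsequent fleet changes;
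- $A_u$, the sum of $m_a,\dots,m_{u-1}$ and the maximum number of trips in $[u,b]$ starting from $x^u$.

Then $H_a=A_a$. Full matching gives $A_b=\sum_{v=a}^bm_v$.

Let $u<b$. Let $G$ and $G'$ be the value functions on $[u+1,b]$ under the forecasts issued at $u$ and $u+1$, respectively. Let $\bar x$ be the policy's state at $u+1$ before the fleet changes. The plan chosen at $u$ is horizon-free, so it is optimal for the horizon $b$. Hence

$$
A_u=\sum_{v=a}^um_v+G(\bar x),\qquad A_{u+1}=\sum_{v=a}^um_v+G'(x^{u+1}).
$$

Take a plan attaining $H_{u+1}$. Suppose it completes $h$ trips in $[a,u]$ and reaches a state $\bar y$, which the fleet changes turn into $y$. Then $H_{u+1}=h+G'(y)$ and $H_u\ge h+G(\bar y)$. The increase of $H-A$ from $u$ to $u+1$ is therefore at most

$$
\Big([G'(y)-G'(\bar y)]-[G'(x^{u+1})-G'(\bar x)]\Big)+[G'(\bar y)-G(\bar y)]+[G(\bar x)-G'(\bar x)].
$$

Applying Lemma 2(iii) to the log-ins and then to the log-offs bounds the first term by $2S_{u+1}$. By Lemma 2(i), the second term is at most the upward revisions and the third is at most the downward revisions. Together these revisions equal $\sum_{v=u+1}^br(u,v)$. Summing over $u$ gives

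$$
\sum_{v=a}^bm_v\ge H_b-\sum_{a\le u<v\le b}r(u,v)-2\sum_{v=a+1}^bS_v. \tag{6}
$$

One way to operate from $x^a$ is to spend interval $a$ relocating to the benchmark's next state and then copy the benchmark. Thus $H_b\ge\sum_{v=a+1}^bm_v^*$. If $a=1$, the initial states agree and $H_b\ge\sum_{v=1}^bm^*_v$.

Fix $q\le p$ and sum (6) over the blocks $[t,t+q-1]\cap[1,T]$ for $2-q\le t\le T$. Each $m_v$ occurs $q$ times, each $m_v^*$ at least $q-1$ times, and each $S_v$ at most $q-1$ times. Each $r(u,u+k)$ occurs at most $(q-k)^+$ times. Therefore

$$
q\,\mathrm{ALG}\ge(q-1)\,\mathrm{OPT}-\sum_{k<q}(q-k)\delta_k-2(q-1)S.
$$

Divide by $q$ and choose the best $q$. $\square$

### A.4. Proof of Proposition 4

For $1\le k\le p$, an *episode of type $k$* occupies intervals $t,\dots,t+k$. All its requests stay within their zone. Interval $t$ has no demand. In each of $t+1,\dots,t+k-1$, every zone has $N$ requests. In interval $t+k$, a uniformly random zone $J$ has $N$ requests and the others have none.

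All forecasts are exact, except that those issued at or before $t$ omit the final requests. If $k<p$, the episode adds $N$ to $\delta_k$ and causes no other revision. If $k=p$, it causes none, since $t+p$ is outside the window at $t$.

The benchmark moves its fleet to $J$ in interval $t$ and completes $kN$ trips, which is the maximum possible. Only unmatched vehicles can change zones, so every policy satisfies

$$
m_{t+k}\le x^{t+k}_J\le x^{t+1}_J+\sum_{v=t+1}^{t+k-1}(N-m_v).
$$

It therefore completes at most $(k-1)N+x_J^{t+1}$ trips. The state $x^{t+1}$ is independent of $J$, so the expected regret in the episode is at least $(1-1/n)N$. Against a deterministic policy with $N<n$ whole vehicles, choose $J$ with $x^{t+1}_J=0$ instead. The regret is then at least $N$.

Let $q$ be the least positive integer below $p$ with $\sum_{k\le q}k\Delta_k\ge W$, or $q=p$ if there is none. Put

$$
\ell_k=\Delta_k\quad(k<q),\qquad \ell_q=\frac1q\Big(W-\sum_{k<q}k\Delta_k\Big).
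$$

Then $\ell_q\ge0$, and $\ell_q\le\Delta_q$ if $q<p$. Also $\sum_kk\ell_k=W$, and $\sum_k\ell_k\ge\Psi(W,\Delta)$ because this sum is one of the expressions in (3).

Concatenate $\lfloor\ell_k/N\rfloor$ independent episodes of type $k$ for each $k\le q$. Every realization meets the budgets, and there are at least $\Psi(W,\Delta)/N-p$ episodes. Averaging shows that some realization has the claimed regret. $\square$

### A.5. Proof of Proposition 5

In an episode of type $p$, forecasts are exact and $\mathrm{OPT}=pN$, while every policy has $\mathbb E[\mathrm{ALG}]\le(p-1+1/n)N$. This proves the upper bound on the ratio.

*The randomized policy.* Choose a residue $\theta$ modulo $p$ and a zone $J$, independently and uniformly. Start a block at interval 1 and at every interval congruent to $\theta$. Pad the last block with empty intervals if necessary.

At the start of a block $[a,b]$, its demand is known. Append a fictitious interval $b+1$ whose only demand is $N$ requests within $J$. Compute a horizon-free plan for $[a,b+1]$ and execute it through $b$. This plan is fully matching, and it maximizes both

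$$
\sum_{v=a}^bm_v\qquad\text{and}\qquad\sum_{v=a}^bm_v+x^{b+1}_J. \tag{7}
$$

Fix an optimal benchmark plan $M^*$. Let $o_t=\sum_jM^{*t}_{Jj}$, with $o_t=0$ after $T$. Put $c_t=\min(x^t_J,o_t)$ for $t\ge2$, and $c_1=m^*_1$.

From $x^a$, one can serve $c_a$ of the benchmark's trips in interval $a$, reach the benchmark's state at $a+1$, and copy it through $b$. This completes $B=c_a+\sum_{v=a+1}^bm_v^*$ trips and leaves at least $o_{b+1}$ vehicles in $J$. The two quantities in (7) are thus at least $B$ and $B+o_{b+1}$, respectively. Whichever term attains the minimum in $c_{b+1}$, we obtain

$$
\sum_{v=a}^bm_v+c_{b+1}\ge c_a+\sum_{v=a+1}^bm^*_v+o_{b+1}.
$$

Summing over the blocks, the terms $c_t$ at the block boundaries cancel, leaving

$$
\mathrm{ALG}\ge\mathrm{OPT}-\sum_{\text{block starts }a\ge2}(m^*_a-o_a).
$$

Each interval $a\ge2$ starts a block with probability $1/p$, independently of $J$, and $\mathbb E[o_a]=m_a^*/n$. The claimed ratio follows. The block plans can be chosen integer when the data are integer.

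*The deterministic policy.* Simulate all $np$ choices of $(\theta,J)$ and average their flows. The average, with matched flows $\bar M^t$ and states $\bar x^t$, satisfies (1), is computable online, and has the claimed ratio. We follow it while enforcing (2), by an online version of the coupling of Gao et al.

Let $y^t$ be the actual state, and put $d_t=\|(\bar x^t-y^t)^+\|=\|(y^t-\bar x^t)^+\|$. Choose $0\le M'\le\bar M^t$ with row sums $\min(y^t_i,\sum_j\bar M^t_{ij})$. Then $\|M'\|\ge\bar m_t-d_t$. Extend $M'$ to a full matching, with $m_t$ trips.

The drop-offs of $M'$ are dominated by $\bar x^{t+1}$. The actual drop-offs therefore exceed $\bar x^{t+1}$ by at most $m_t-\|M'\|$ in total. Send the unmatched vehicles to fill deficits relative to $\bar x^{t+1}$, which creates no further excess. Then

$$
d_{t+1}\le m_t-\|M'\|\le d_t+m_t-\bar m_t.
$$

Since $d_1=0$ and $d_{T+1}\ge0$, we conclude that $\sum_tm_t\ge\sum_t\bar m_t$. $\square$

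### A.6. Proof of Proposition 6

After solving HF-SLM in interval $t$, relocate only the vehicles needed for the trips planned in $t+1$, and leave the others in place. This changes only where unmatched vehicles stand in $t+1$. By (4), the same matched flows remain feasible, so the plan is still horizon-free.

With exact forecasts, full matching in $t+1$ completes at least the planned number of trips. Total relocations are therefore at most total trips. By Proposition 3, the profit is at least $(1-\alpha)(1-1/p)$ times the maximum number of trips, which in turn is at least the optimal profit.

For the upper bound, place demand only in the intervals $t_k=1+kp$ for $0\le k\le K$. In interval $t_k$, zone $J_k$ has $N$ requests to each destination. The fleet starts in $J_0$, and $J_1,\dots,J_K$ are independent and uniform. The benchmark always carries passengers to the next active zone, earning $N$ per round without relocation.

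For an online policy, let $w$ record the drop-off zones of vehicles matched at $t_k$ and the current zones of all other vehicles. This vector is independent of $J_{k+1}$. Serving $m\le N$ trips at $t_{k+1}$ requires at least $m-w_{J_{k+1}}$ relocations during $[t_k,t_{k+1}-1]$. The profit of that round is at most $(1-\alpha)N+\alpha w_{J_{k+1}}$, whose mean is $(1-\alpha+\alpha/n)N$. Let $K\to\infty$. $\square$

### A.7. Proof of Proposition 7

If all travel times equal one, Proposition 1 applies. Suppose instead that $\tau_{ij}\ge2$. Place one vehicle at $i$, one request from $i$ to $j$ in interval 1, and one request within $i$ in each of intervals 2 and 3. Optimality for horizon 1 requires serving the first request in full. The vehicle then cannot return before interval 4, whereas waiting would complete two trips. No plan is horizon-free.

For the second claim, give interval 1 no demand. In intervals $2,\dots,p$, give every zone $N$ requests within itself. From interval $p+1$ on, a uniformly random zone $J$ keeps this demand. Every other zone $i$ instead has $N$ requests to a zone outside $\{i,J\}$.

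Under full matching, relocation is possible only in interval 1, when $J$ is unknown. In expectation, $N/n$ vehicles stay at or are sent to $J$. The others never reach it, and after interval $p$ they complete at most one trip every $L$ intervals. A clairvoyant fully matching plan sends the whole fleet to $J$ and completes at least $N(T-L)$ trips. Letting $T\to\infty$ gives the bound $1/n+(1-1/n)/L$. $\square$
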